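# Large Matrix GARCH Model: Phase Transition and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix GARCH model keeps volatility modelling feasible for an $m\times n$ matrix time series, but its theory treats $m$ and $n$ as fixed. We study its stationary solutions as both diverge, assuming Gaussian innovations, uniformly regular coefficients, and a stable mean recursion. When the intercepts contain no pervasive factor, an explicit row–column reproduction number $\mathcal R$ separates two phases. If $\mathcal R$ stays bounded below one, the total conditional variance becomes constant. If it stays bounded above one, the process generates its own strong factors. For well-conditioned intercepts, every prespecified bilinear portfolio becomes Gaussian white noise in the first phase, whereas a typical entry keeps a time-varying volatility in the second. If moreover $m\asymp n$ and the remaining parameters and the initial state are known, the trace parameters can be estimated consistently from four observations in the second phase, and from no fixed number in the first. In the scalar model with $\alpha,\beta>0$, the boundary is $2\alpha^2+2\alpha\beta+\beta^2=1$, and the transition is discontinuous. Under the same conditions, the direct extension to tensors of order three or more has only the first phase.

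## 1 Introduction

Asset returns are often classified in two ways, for instance by sector and by market. Yu, Li, Jiang and Zhu (2023) introduced the matrix GARCH model for such data. It combines trace-normalized BEKK recursions (Engle and Kroner, 1995) for rows and columns with a univariate GARCH recursion for the total variance. Its main attraction is that it needs $O(m^2+n^2)$ parameters instead of $O(m^2n^2)$. Those authors develop likelihood inference for fixed $m$ and $n$. For large matrices they turn to a factor model of the type in Wang, Liu and Chen (2019), and they name tensors as a direction for future work.

Tensor volatility models have since been proposed by Yu et al. (2025) and by Gong and Jiang (2026), whose likelihood theory also fixes the dimensions. The closest high-dimensional work is Ding and Zheng (2022). For the scalar vector BEKK model, they determine when the sample covariance spectrum departs from its i.i.d. limit. That model has no interaction between rows and columns. To our knowledge, a basic question about the matrix model is open: when it is large, does it still produce volatility clustering?

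Two effects compete. The row covariance is updated by an average over columns, and this averaging tends to remove the randomness that drives a GARCH process. However, a few dominant column directions make the average noisy. The noise creates dominant row directions, which in turn create new column directions.

In this paper, we first decide this competition by a sharp threshold (Theorem 1). We assume Gaussian innovations, uniformly regular coefficient matrices, and a stable mean recursion. The coefficient matrices may be full. For intercepts without a pervasive factor, we identify a reproduction number $\mathcal R$. Below one, both effective ranks diverge and the total variance becomes constant. Above one, both effective ranks stay bounded in probability, even if the model is isotropic. In the scalar model we also settle the critical case and show that the transition is discontinuous (Theorem 2).

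Next, for well-conditioned intercepts, we show that the same threshold governs the volatility of prespecified portfolios (Theorem 3). When the other parameters and the initial state are known and $m\asymp n$, it also governs whether a large cross-section can replace a long sample in estimating the trace parameters (Theorem 4). Finally, we show that matrices are the borderline case: for tensors of higher order, the feedback never sustains itself (Theorem 5).

Our strategy is borrowed from stochastic population theory, where persistence is decided by a growth rate near extinction together with accessibility of the extinction set (Benaïm and Schreiber, 2019). The number $\mathcal R$ is an analogue of the reproduction ratio of Diekmann, Heesterbeek and Metz (1990). Those results do not apply directly, since our state space changes with the dimensions. The main work is to obtain a linearization and an accessibility bound that are uniform in the dimensions.

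Section 2 specifies the model, and Section 3 establishes the phase transition. Section 4 gives its statistical consequences. Section 5 treats tensors, and Section 6 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_{sp}$ and $\|\cdot\|_1$ for the Frobenius, spectral and trace norms, $\sigma_j$ for the $j$th largest singular value, and $\langle H_1,H_2\rangle=\operatorname{tr}(H_1'H_2)$. Limits are taken along a sequence of models whose index is suppressed. The positive constants $c$ and $C$ do not depend on that index. A random sequence $W$ is **nonvanishing** if $1/W=O_p(1)$.

## 2 Matrix GARCH Model

Let $Z_t$ be independent $m\times n$ matrices with i.i.d. $N(0,1)$ entries. The model is

$$X_t=y_t^{1/2}P_{1,t}^{1/2}Z_tP_{2,t}^{1/2},\qquad P_{k,t}=S_{k,t}/s_{k,t},\qquad s_{k,t}=\operatorname{tr}S_{k,t},\tag{1}$$

$$S_{k,t+1}=\Omega_k+A_kX_{k,t}X_{k,t}'A_k'+B_kS_{k,t}B_k',\qquad y_{t+1}=w+\alpha\|X_t\|^2+\beta y_t.\tag{2}$$

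Here $X_{1,t}=X_t$, $X_{2,t}=X_t'$, $\Omega_k\succ0$ and $\alpha,\beta\ge0$. In Yu et al. (2023), $(\Omega_1,A_1,B_1)$ is written $(\mathbf A_0\mathbf A_0',\mathbf A_1,\mathbf A_2)$, and similarly for the columns.

**Assumption 2.1.** For a constant $c_0\in(0,1)$, the numbers $w$, $\operatorname{tr}\Omega_k$ and the singular values of $A_k$ lie in $[c_0,1/c_0]$. Moreover, $\alpha+\beta\le1-c_0$ and $\|B_k\|_{sp}^2\le1-c_0$.

Rescaling $X_t$ and $S_{k,t}$ can always make $w=\operatorname{tr}\Omega_k=1$. The condition on $A_k$ then says that the ARCH term is comparable with the intercept.

The state $\xi_t=(y_t,S_{1,t},S_{2,t})$ is a Feller chain on $\{y\ge w,\ S_k\succeq\Omega_k\}$. Taking conditional means in (2) gives, for some $\theta<1$,

$$E\Big(y_t+\sum_ks_{k,t}\,\Big|\,\xi_0\Big)\le C+C\theta^t\Big(y_0+\sum_ks_{k,0}\Big).\tag{3}$$

Hence a stationary law exists by the Krylov–Bogolyubov argument, and every stationary law has $E(y_t+\sum_ks_{k,t})\le C$. All theorems below hold for any choice of stationary laws.

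Define

$$p_{k,t}=\|P_{k,t}\|^2,\qquad h_t=\sum_kp_{k,t},\qquad \delta=\sum_k\|\Omega_k\|^2,\qquad y^*=\frac{w}{1-\alpha-\beta}.$$

Thus $1/p_{1,t}$ and $1/p_{2,t}$ are the effective ranks of the conditional row and column covariance matrices. They control the shocks to the trace equation, because

$$\operatorname{Var}(\|X_t\|^2\mid\xi_t)=2y_t^2\,p_{1,t}\,p_{2,t}.\tag{4}$$

The condition $\delta\to0$ says that no direction carries a fixed share of an intercept. It forces $m,n\to\infty$.

## 3 Phase Transition

### 3.1 The reproduction number

Put $u_{k,t}=y_t/s_{k,t}$ and $\mathcal L_{k,u}(H)=uA_kHA_k'+B_kHB_k'$. Replacing the random terms in (2) by their conditional means gives the **skeleton**

$$\bar S_{k,t+1}=\Omega_k+\mathcal L_{k,\bar u_{k,t}}(\bar S_{k,t}),\qquad \bar y_{t+1}=w+(\alpha+\beta)\bar y_t.$$

Bars always refer to the skeleton. Let $\mathcal K_M$ be the set of states with $y\le M$ and all $s_k\le M$.

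**Assumption 3.1.** There are numbers $u_k^*>0$, possibly depending on the model, and a constant $r<1$ such that, with $\mathcal L_k=\mathcal L_{k,u_k^*}$ and its adjoint $\mathcal L_k^\dagger$:

(i) $\|\mathcal L_k^\ell(I)\|_{sp}+\|(\mathcal L_k^{\dagger})^{\ell}(I)\|_{sp}\le Cr^\ell$ for all $\ell\ge0$;

(ii) for each $M$, $\bar u_{k,t}\to u_k^*$ as $t\to\infty$, uniformly over the models and over initial states in $\mathcal K_M$.

Part (i) is a uniform version of the covariance stationarity condition for BEKK models. Part (ii) concerns only a deterministic recursion. Let

$$S_k^*=\sum_{\ell\ge0}\mathcal L_k^\ell(\Omega_k),\qquad s_k^*=\operatorname{tr}S_k^*,\qquad P_k^*=S_k^*/s_k^*,\qquad p_k^*=\|P_k^*\|^2.$$

For a map $\mathcal T(H)=\sum_iK_iHK_i'$, put $\Gamma(\mathcal T,P)=\sum_{i,j}\{\operatorname{tr}(K_iPK_j')\}^2$. The row and column gains and the **reproduction number** are

$$g_k=\sum_{\ell\ge0}\gamma_{k,\ell},\qquad \gamma_{k,\ell}=(u_k^*)^2\,\Gamma\big(\mathcal L_k^\ell(A_k\,\cdot\,A_k'),P_k^*\big),\qquad \mathcal R=g_1g_2.$$

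The gain $g_1$ is the total increase in $p_1$, over all later dates, caused by one unit of $p_2$. The next result covers the diagonal specification used in the numerical work of Yu et al. (2023).

**Proposition 1.** *Under Assumption 2.1, Assumption 3.1 holds for mode $k$ in each of the following cases.*

*(i) $A_k$ and $B_k$ are multiples of orthogonal matrices.*

*(ii) $A_k=\operatorname{diag}(a_i)$, $B_k=\operatorname{diag}(b_i)$, and $\max_i(u_k^*a_i^2+b_i^2)\le1-c_0$. Here $u_k^*$ is the unique root in $(0,\min_i(1-b_i^2)/a_i^2)$ of $u\sum_i\Omega_{k,ii}/(1-ua_i^2-b_i^2)=y^*$. In this case,*

$$g_k=\sum_{i,j}\frac{(u_k^*a_ia_j)^2\,P^*_{k,ii}P^*_{k,jj}}{1-(u_k^*a_ia_j+b_ib_j)^2}.$$

### 3.2 The two phases

**Theorem 1.** *Suppose that Assumptions 2.1 and 3.1 hold.*

*(i) (Diffuse phase.) If $\delta\to0$ and $\limsup\mathcal R<1$, then*

$$p_{1,t}=\frac{p_1^*+g_1p_2^*}{1-\mathcal R}+o_p(\delta),\qquad p_{2,t}=\frac{p_2^*+g_2p_1^*}{1-\mathcal R}+o_p(\delta),$$

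*and both leading terms are of exact order $\delta$. Moreover, $y_t$ and $\|X_t\|^2$ equal $y^*+O_p(\delta)$, and $\|X_t\|_{sp}^2/\|X_t\|^2\to0$ in probability.*

*(ii) (Condensed phase.) If $\liminf\mathcal R>1$ or $\liminf\delta>0$, then $p_{1,t}$, $p_{2,t}$ and $\|X_t\|_{sp}^2/\|X_t\|^2$ are all nonvanishing.*

Part (i) is global: no stationary law can keep strong factors when the feedback is subcritical. In part (ii), one rank-one component carries a nonvanishing share of each observation, although the intercepts need not favour any direction. Since $\mathcal R$ depends on $(w,\alpha,\beta)$ only through $y^*$, raising $\alpha$ at a fixed $y^*$ cannot restore volatility in the diffuse phase.

### 3.3 The critical curve

The **scalar model** has $A_k=\sqrt\alpha I$, $B_k=\sqrt\beta I$ and $\operatorname{tr}\Omega_k=w$, with $w$ fixed. Under stationarity $s_{k,t}=y_t$. Also $g_k=\alpha^2/\{1-(\alpha+\beta)^2\}$, so $\mathcal R\ge1$ exactly when

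$$\lambda:=2\alpha^2+2\alpha\beta+\beta^2\ge1.$$

For example, when $\delta\to0$, the pair $(\alpha,\beta)=(0.05,0.90)$ is diffuse and $(0.15,0.84)$ is condensed.

**Theorem 2.** *In the scalar model, let $\mathcal C$ be a compact subset of $\{\alpha>0,\ \beta>0,\ \alpha+\beta<1,\ \lambda\ge1\}$. There is a constant $C$ such that*

$$E\{1/(y_t^4h_t)\}\le C$$

*for all $(\alpha,\beta)\in\mathcal C$, all dimensions and all intercepts. Hence the conclusion of Theorem 1(ii) holds on $\mathcal C$, including the curve $\lambda=1$.*

The transition is therefore discontinuous. As $\delta\to0$, $Eh_t\to0$ at every point with $\lambda<1$, while $Eh_t\ge c$ on $\mathcal C$.

The factors so generated have moving loadings. Indeed, $E(X_tX_t')=\Omega_1/(1-\alpha-\beta)$ in the scalar model. A deterministic row space of dimension $j$ thus captures at most a fraction $\sqrt{j\delta}/w$ of the variance. A matrix factor model with fixed loadings and a bounded number of factors misses these factors as $\delta\to0$.

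## 4 Volatility Clustering and Inference

In this section, "diffuse" refers to the setting of Theorem 1(i), and "condensed" to that of Theorem 1(ii) or Theorem 2.

**Assumption 4.1.** The eigenvalues of $m\Omega_1$ and $n\Omega_2$ lie in $[c_0,1/c_0]$, and $m,n\to\infty$.

Then $\delta\asymp1/m+1/n$. The portfolio $a'X_tb$ has conditional variance $v_t(a,b)=y_t(a'P_{1,t}a)(b'P_{2,t}b)$. Such portfolios include single entries, row and column averages, and the equally weighted portfolio. Put $v^*(a,b)=y^*(a'P_1^*a)(b'P_2^*b)$.

**Theorem 3.** *Suppose that Assumptions 2.1, 3.1 and 4.1 hold.*

*(i) In the diffuse phase, $v_t(a,b)/v^*(a,b)\to1$ in probability for all deterministic sequences of unit vectors $a,b$. For fixed $T$, the vector $(a'X_tb/\sqrt{v^*(a,b)})_{t=1}^T$ converges in law to $N(0,I_T)$.*

*(ii) In the condensed phase, let $(i,j)$ be a uniformly chosen entry, independent of the process. Then $v_{t+1}(e_i,e_j)/v_t(e_i,e_j)-1$ is nonvanishing.*

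We next consider estimation of $\phi=(w,\alpha,\beta)$. Suppose that $\Omega_k,A_k,B_k$ are known, and that the initial state $\xi_0$ is observed and drawn from a stationary law at $\phi_0$. For $\phi$ satisfying Assumption 2.1, let $\mathbb P_\phi$ be the law of $(\xi_0,X_0,\dots,X_T)$ when (1)–(2) is run from this $\xi_0$ with parameter $\phi$.

**Theorem 4.** *Suppose that Assumptions 2.1, 3.1 and 4.1 hold, $m\asymp n$, and $T$ is fixed.*

*(i) In the diffuse phase, $\mathbb P_{\phi_0}$ is contiguous to $\mathbb P_\phi$ for every $\phi$ with the same $y^*$. Hence no test distinguishes the two consistently.*

*(ii) In the condensed phase with $T=3$, there is an estimator with $\hat\phi-\phi=O_p((mn)^{-1/2})$ under $\mathbb P_\phi$, for every $\phi$ with $\alpha\ge c_0$.*

## 5 Tensor GARCH Model

Let $X_t$ be a tensor of fixed order $d$. Given the past, let $\operatorname{vec}X_t\sim N(0,\,y_tP_{d,t}\otimes\cdots\otimes P_{1,t})$. Keep the recursions (2), with $X_{k,t}$ the mode-$k$ unfolding. All definitions and Assumptions 2.1 and 3.1 extend with $k=1,\dots,d$.

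**Theorem 5.** *If $d\ge3$, Assumptions 2.1 and 3.1 hold, and $\delta\to0$, then $p_{k,t}=p_k^*+o_p(\delta)$ for every $k$, and $y_t=y^*+O_p(\delta)$.*

No condition on the gains is needed. The noise entering mode $k$ is proportional to $\prod_{l\ne k}p_{l,t}$, which is linear for matrices but at least quadratic for higher orders. Thus the direct tensor extension can sustain a random total variance only if a dimension stays small or a pervasive factor is built into an intercept.

## 6 Concluding Remarks

Under our assumptions, volatility clustering in a large matrix GARCH model is tied to strong factors. These are either supplied by an intercept or generated by row–column feedback with $\mathcal R$ beyond the threshold. The number $\mathcal R$ can be computed from a fitted model, which makes it a natural diagnostic.

Several questions remain. Gaussianity matters, since innovations with a common random scale keep $\|X_t\|^2$ random by construction. The case $\mathcal R\to1$ is open outside the scalar model, as is the case of an unstable skeleton. Theorem 3(i) does not cover portfolios chosen from past data, and Theorem 4 treats the row and column parameters as known.

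## Appendix: Proofs

Sections A.1–A.4 allow any $d\ge2$. Put

$$Q_{k,t}=\bigotimes_{l\ne k}P_{l,t},\qquad q_{k,t}=\|Q_{k,t}\|^2=\prod_{l\ne k}p_{l,t}\le h_t.$$

Then $X_{k,t}=y_t^{1/2}G_{k,t}$, where $G_{k,t}=P_{k,t}^{1/2}Z_{k,t}Q_{k,t}^{1/2}$ and $Z_{k,t}$ is standard Gaussian. Let $N_{k,t}=G_{k,t}G_{k,t}'-P_{k,t}$. We drop $k$ when one mode is considered.

The model is **subcritical** if $d\ge3$, or if $d=2$ and $\mathcal R\le1-c$. It is **supercritical** if $d=2$ and $\mathcal R\ge1+c$.

We use Wick's formula, the Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le E\|\nabla f(Z)\|^2$, and the dimension-free equivalence of all $L^j$ norms, $1\le j<\infty$, on Gaussian polynomials of bounded degree (Janson, 1997; Boucheron, Lugosi and Massart, 2013).

### A.1 Gaussian identities

**Lemma 1.** *Let $P,Q\succeq0$, $G=P^{1/2}ZQ^{1/2}$, $p=\|P\|^2$ and $q=\|Q\|^2$. Then*

*(a) $E\|GG'\|^2=p(\operatorname{tr}Q)^2+q(\operatorname{tr}P)^2+pq$.*

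*If $\operatorname{tr}P=\operatorname{tr}Q=1$ and $N=GG'-P$, then also*

*(b) $E(NHN)=q\{PH'P+\operatorname{tr}(HP)P\}$, and for symmetric $H$,*
$$\operatorname{Var}\langle H,N\rangle=2q\operatorname{tr}(HPHP)\le2pq\|H\|_{sp}^2;$$

*(c) $\operatorname{Var}\|\mathcal TN\|^2\le C\|\mathcal T\|^4(p+q)^{5/2}$ for each linear map $\mathcal T$ on symmetric matrices.*

*Proof.* If $\operatorname{tr}Q=1$, then $D=ZQZ'-I$ has mean zero and $E(D_{ij}D_{kl})=q(1_{i=k,j=l}+1_{i=l,j=k})$. This gives (b). Part (a) follows by taking $H=I$ and rescaling.

The gradient of $\|\mathcal TN\|^2$ in $Z$ is $4P^{1/2}(\mathcal T^\dagger\mathcal TN)GQ^{1/2}$. Its squared norm is at most $16\sqrt{pq}\,\|\mathcal T\|^4\|N\|^2\|GG'\|$. Now (c) follows from (a), (b), norm equivalence and the Poincaré inequality. ∎

### A.2 Linearization

Start the chain and the skeleton from the same $\xi_0\in\mathcal K_M$, and write $h=h_0$. Note that $\delta\le M^2h$. For $j<t$, define

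$$\mathcal T_{t,j}(H)=\mathcal L_{\bar u_{t-1}}\cdots\mathcal L_{\bar u_{j+1}}(AHA'),\qquad \gamma_k(t,j)=(\bar y_j/\bar s_{k,t})^2\,\Gamma(\mathcal T_{t,j},\bar P_{k,j}).$$

For $d\ge3$, put $\hat p_{k,t}=\bar p_{k,t}$. For $d=2$, define $\hat p$ by the renewal equations

$$\hat p_{k,t}=\bar p_{k,t}+\sum_{j=0}^{t-1}\gamma_k(t,j)\,\hat p_{3-k,j}.\tag{A.1}$$

Write $W=O_L(a)$ if each moment of $|W|/a$ is bounded by a constant depending only on its order, $M$, the time horizon, $d$ and $c_0$.

**Lemma 2.** *For fixed $t$, $y_t-\bar y_t$ and $s_{k,t}-\bar s_{k,t}$ are $O_L(h)$, and $p_{k,t}-\hat p_{k,t}=O_L(h^{5/4})$.*

*Proof.* The variables $y_j,s_j$ are $O_L(1)$ and at least $c_0$. Induction in (2), with Lemma 1, gives $\|S_j\|=O_L(h^{1/2})$, $h_j=O_L(h)$ and $\|N_j\|=O_L(h^{1/2})$. By Lemma 1(b), $\langle H,N_j\rangle=O_L(ah)$ whenever $H$ depends only on $\xi_0,\dots,\xi_j$ and $\|H\|_{sp}=O_L(a)$.

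Subtracting the skeleton from (2) gives

$$\begin{aligned}y_{t+1}-\bar y_{t+1}&=(\alpha+\beta)(y_t-\bar y_t)+\alpha y_t\operatorname{tr}N_t,\\ S_t-\bar S_t&=\sum_{j<t}\mathcal T_{t,j}\{y_jN_j+(u_j-\bar u_j)S_j\}.\end{aligned}\tag{A.2}$$

Hence $y_t-\bar y_t=O_L(h)$. By induction, $\langle H,S_t-\bar S_t\rangle=O_L(h)$ for deterministic $H$ with $\|H\|_{sp}\le1$. So $s_t-\bar s_t$, $u_t-\bar u_t$ and $\langle H,P_t-\bar P_t\rangle$ are also $O_L(h)$.

It follows that, in Frobenius norm,

$$S_t=\bar S_t+\sum_{j<t}\bar y_j\mathcal T_{t,j}N_j+O_L(h^{3/2}).$$

Take squared norms. Each cross term pairs some $N_j$ with an earlier matrix of norm $O_L(h^{1/2})$, so it is $O_L(h^{3/2})$.

For the diagonal terms, write $\mathcal T_{t,j}=\sum_iK_i\cdot K_i'$. Then $\|\mathcal T_{t,j}N_j\|^2$ is the sum of $\operatorname{tr}(HN_jH'N_j)$ over the finitely many $H=K_l'K_i$. Each summand has conditional mean $q_j\{(\operatorname{tr}HP_j)^2+\operatorname{tr}(HP_jHP_j)\}$. Lemma 1(c) therefore yields

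$$\|\mathcal T_{t,j}N_j\|^2=q_j\,\Gamma(\mathcal T_{t,j},\bar P_j)+O_L(h^{5/4}).$$

Dividing by $s_t^2$, we obtain $p_{k,t}=\bar p_{k,t}+\sum_{j<t}\gamma_k(t,j)q_{k,j}+O_L(h^{5/4})$. If $d=2$, then $q_{k,j}=p_{3-k,j}$, and induction finishes the proof. If $d\ge3$, then $q_{k,j}=O_L(h^2)$. ∎

In the subcritical case, put $p_k^\infty=(p_k^*+g_kp_{3-k}^*)/(1-\mathcal R)$ for $d=2$, and $p_k^\infty=p_k^*$ for $d\ge3$. Below, $\epsilon_t$ denotes a sequence that tends to zero and depends on $M$, but not on the model or on $\xi_0\in\mathcal K_M$.

**Lemma 3.** *We have $|\bar y_t-y^*|+|\bar s_{k,t}-s_k^*|\le\epsilon_t$ and $c\le g_k\le C$. Moreover:*

*(a) in the subcritical case, $|\hat p_{k,t}-p_k^\infty|\le\epsilon_th$;*

*(b) in the supercritical case, $\hat p_{k,t}\ge c_Me^{\nu t}h$ for $t\ge2$, where $\nu>0$ does not depend on $M$.*

*Proof.* A map $\mathcal T=\sum_iK_i\cdot K_i'$ has norm $\|\mathcal T(I)\|_{sp}$ for the spectral norm and $\|\mathcal T^\dagger(I)\|_{sp}$ for the trace norm. By interpolation, its norm for the Frobenius norm is at most the larger of the two. So a fixed power of $\mathcal L_k$ has norm at most $1/4$ in all three senses.

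By Assumption 3.1(ii), products of that many consecutive maps $\mathcal L_{\bar u_t}$ eventually have norm at most $1/2$. Hence products of length $\ell$ have norm at most $C_Mr_1^\ell$, with $r_1<1$. Now

$$\bar S_{t+1}-S^*=\mathcal L_{\bar u_t}(\bar S_t-S^*)+(\bar u_t-u^*)AS^*A',\qquad \|S^*\|\le C\sqrt\delta.$$

This gives $\|\bar S_t-S^*\|_1\le\epsilon_t$ and $\|\bar S_t-S^*\|\le\epsilon_th^{1/2}$. Consequently $u^*=y^*/s^*$ and $|\bar p_{k,t}-p_k^*|\le\epsilon_th$, which proves (a) for $d\ge3$.

The matrix $(\operatorname{tr}K_iPK_j')_{i,j}$ is positive semidefinite, so $\Gamma(\mathcal T,P)\le\{\operatorname{tr}\mathcal T(P)\}^2$. Thus $\gamma_{k,\ell}\le Cr^{2\ell}$ and $\gamma_k(t,j)\le C_Mr_1^{2(t-j)}$. Also $\gamma_{k,0}\ge c$, and $\gamma_k(t,t-1-\ell)\to\gamma_{k,\ell}$ uniformly for each fixed $\ell$.

Let $d=2$. In the variables $\hat p_{k,t}/\sqrt{g_k}$, the weights in (A.1) are $\gamma_k(t,j)\sqrt{g_{3-k}/g_k}$. They have uniformly geometric tails, and their sum tends uniformly to $\sqrt{\mathcal R}$.

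For (a), let $e_t$ be the supremum of $|\hat p_{k,t}-p_k^\infty|/(\sqrt{g_k}\,h)$ over $k$, models and initial states. Subtract $p_k^\infty=p_k^*+g_kp_{3-k}^\infty$ from (A.1). The weights eventually sum to less than a constant $\theta<1$, so $e_t$ is bounded. The geometric tails then give $\limsup e_t\le\theta\limsup e_t$, so $e_t\to0$.

For (b), choose $L$ and $\nu>0$, independent of $M$, such that the last $L$ weights sum to at least $e^{\nu L}$ for all $t\ge t_0(M)$. Keeping only the term that involves powers of $A$ shows $\gamma_k(t,j)\ge c_M^{t-j}$. Using the terms $j=0,1$ in (A.1), we get $\hat p_{k,t}\ge c_{M,t}h$ for each $t\ge2$. Induction from $t_0(M)$ proves (b). ∎

**Lemma 4.** *In the subcritical case, for each large $M$ there are $T_0$ and $\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and $\xi_0\in\mathcal K_M$. Let $\tau$ be the first $i\ge0$ with $\xi_{iT_0}\notin\mathcal K_M$ or $h_{iT_0}>\eta$. Then, for all $L$,*

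$$P(\tau\le L)\le C(h_0+L\delta),\qquad E\{(h_{LT_0}+|y_{LT_0}-y^*|)1_{\tau>L}\}\le C(\delta+\theta^L),$$

*where $C$ and $\theta<1$ may depend on $M$ and $\eta$.*

*Proof.* Choose $T_0$ so that the skeleton from $\mathcal K_M$ is in $\mathcal K_{M/2}$ at time $T_0$, and $d\epsilon_{T_0}\le1/4$. For $h_0\le\eta_0$ small, Lemmas 2 and 3 give

$$Eh_{T_0}\le\tfrac12h_0+C\delta,\qquad P(\xi_{T_0}\notin\mathcal K_M)\le Ch_0,\qquad E|y_{T_0}-y^*|\le(1-c_0)|y_0-y^*|+Ch_0.$$

So $a_i=E(h_{iT_0}1_{\tau>i})$ satisfies $a_i\le2^{-i}h_0+2C\delta$. By Markov's inequality, $P(\tau=i+1)\le Ca_i+(a_i+C\delta)/\eta$. Also $1_{\tau=0}\le h_0/\eta$. Summing gives the first claim, and iterating the bound for $y$ gives the second. ∎

### A.3 Accessibility

The next lemma shows that strong factors can be destroyed with a probability that does not decay with the dimensions.

**Lemma 5.** *For all $M,\eta>0$ there is $M'$ with the following property. For each $\epsilon>0$ and each sufficiently large $T_1$, there are $c,\delta_0>0$ such that*

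$$P(\xi_{T_1}\in\mathcal K_{M'},\ h_{T_1}\le\epsilon)\ge c$$

*whenever $\delta\le\delta_0$, $\xi_0\in\mathcal K_M$ and $\max_kq_{k,0}\ge\eta$.*

*Proof.* **Step 1: one strong direction creates many.** Take any sequence of such initial states with $\delta\to0$. Say that a random matrix has *order $j$* if its $j$th singular value is nonvanishing. Order zero is no restriction. We claim that if $P_{k,t}$ has order $i$ and $Q_{k,t}$ has order $j$, then $P_{k,t+1}$ has order $i+j$.

Condition on $\xi_t$. We may assume that the traces are bounded above and that $\sigma_i(P),\sigma_j(Q)$ are bounded below. Let $U_1,U_2$ hold the leading $i$ and $j$ eigenvectors of $P$ and $Q$. Put $\Omega=\Omega_k$ and $\tilde\Omega=\otimes_{l\ne k}\Omega_l$. Then $P\succeq c(U_1U_1'+\Omega)$ and $Q\succeq c(U_2U_2'+\tilde\Omega)$. In law, therefore,

$$G=Y+c(U_1\Xi_2'+\Xi_1U_2'),$$

where $Y,\Xi_1,\Xi_2$ are independent and centered Gaussian, and $E\|Y\|^2\le1$. Here $\Xi_1$ has $j$ independent $N(0,\Omega)$ columns, and $\Xi_2$ has $i$ independent $N(0,\tilde\Omega)$ columns.

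Since $\|\Omega\|,\|\tilde\Omega\|\to0$, each of

$$\Xi_1'U_1,\quad \Xi_2'U_2,\quad \Xi_1'Y,\quad Y\Xi_2,\quad \Xi_1'\Xi_1-(\operatorname{tr}\Omega)I,\quad \Xi_2'\Xi_2-(\operatorname{tr}\tilde\Omega)I$$

is $o_p(1)$. Thus

$$[U_1,\Xi_1]'\,G\,[\Xi_2,U_2]=\begin{pmatrix}c(\operatorname{tr}\tilde\Omega)I_i&O_p(1)\\0&c(\operatorname{tr}\Omega)I_j\end{pmatrix}+o_p(1).$$

This matrix has an $O_p(1)$ inverse, and the outer factors are $O_p(1)$. So $G$ has order $i+j$. The claim follows from $S_{t+1}\succeq y_tAGG'A'$.

Along a subsequence, one fixed $Q_{k,0}$ has order one, and so does each $P_{l,0}$ with $l\ne k$. By the claim, all $P_{l,1}$ have order one, and then all $P_{l,J}$ have order $J$.

Combine this with (3). There is $M_1$, depending only on $M$, and for each $J$ there is $\eta_J>0$, such that for small $\delta$,

$$P\big(\xi_J\in\mathcal K_{M_1},\ \min_k\sigma_J(P_{k,J})\ge\eta_J\big)\ge1/2.$$

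**Step 2: spreading the variance over these directions.** Restart time at such a state. Put $J_0=J$ and $J_{t+1}=2J_t+J_t^{d-1}$. At time $t$, let $\Pi_k$ project onto the leading $J_t$ eigenvectors $e_{k,1},e_{k,2},\dots$ of $S_{k,t}$. Define

$$D_t=\max_k\operatorname{tr}\{(I-\Pi_k)S_{k,t}\},\qquad \vartheta_t=\max_k\operatorname{tr}\{(I-\Pi_k)P_{k,t}\},$$

$$f_t=\max_k\|S_{k,t}\|,\qquad b_t=\max(y_t,s_{1,t},\dots,s_{d,t}).$$

Let $X^\circ$ be the projection of $X_t$ by all the $\Pi_k$. In mode $k$, write $\Pi=\Pi_k$ and $\tilde\Pi=\otimes_{l\ne k}\Pi_l$. The unfolding $X$ of $X_t$ is $X^\circ+Y_1+Y_2+Y_3$, where

$$Y_1=\Pi X(I-\tilde\Pi),\qquad Y_2=(I-\Pi)X\tilde\Pi,\qquad Y_3=(I-\Pi)X(I-\tilde\Pi).$$

The matrices $(I-\Pi)P$ and $(I-\tilde\Pi)Q$ have traces at most $d\vartheta_t$ and squared norms at most $1/J$. By Lemma 1(a) and Markov's inequality, the following bounds hold in all modes with conditional probability at least $1/2$:

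$$\|X-X^\circ\|^2\le Cy_t\vartheta_t,\qquad \|Y_3\|^2\le Cy_t\vartheta_t^2,\qquad \|Y_iY_i'\|\le Cy_t(\vartheta_th_t^{1/2}+J^{-1/2}).\tag{A.3}$$

For a constant $\Lambda\ge4$ to be chosen, consider also the event

$$\Big\|X^\circ-(\Lambda/J)^{1/2}\sum_{i\le J}e_{1,i}\otimes\cdots\otimes e_{d,i}\Big\|\le J^{-1/2}.\tag{A.4}$$

The coordinates of $X_t$ in the eigenbases are conditionally independent, so (A.3) and (A.4) are conditionally independent. The event (A.4) involves only $J_t^d$ centered normal variables. Its probability is bounded below in terms of $\Lambda$, $J_t$, an upper bound on $y_t$, and a lower bound on $\min_k\sigma_J(P_{k,t})$.

On both events, with $c_1=c_0^2/4$ and $C_1$ depending only on $c_0$ and $d$,

$$\begin{aligned}
s_{k,t+1}&\ge c_1\Lambda,\qquad \sigma_J(S_{k,t+1})\ge c_0^2/J,\\
b_{t+1}&\le(1-c_0)b_t+C_1(\Lambda+y_t\vartheta_t),\\
D_{t+1}&\le(1-c_0)D_t+C_1(1+y_t\vartheta_t^2),\\
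f_{t+1}&\le(1-c_0)f_t+\sqrt\delta+C_1(\Lambda+y_t)J^{-1/2}+C_1y_t\vartheta_th_t^{1/2}.
\end{aligned}$$

The first line holds because $X^\circ$ is a compression of $X$. The last line uses the triangle inequality for the norm $\|XX'\|^{1/2}$. For the third line, project away from the ranges of $B\Pi$, $A\Pi$ and $AX\tilde\Pi$, which span at most $J_{t+1}$ dimensions. Only $\Omega$, $AY_3Y_3'A'$ and $B(I-\Pi)S_tB'$ then contribute to the trace.

Put $C_2=2C_1/c_0$ and $D^*=M_1+C_1(1+M_1)+C_2$. Take $\Lambda$ large in terms of $M_1$, $c_0$ and $d$ only. As long as both events keep occurring, induction gives, for $t\ge1$,

$$b_t\le C_2\Lambda,\qquad D_t\le D^*,\qquad \vartheta_t\le D^*/(c_1\Lambda).$$

Indeed, these bounds imply $y_t\vartheta_t\le C_2D^*/c_1\le\Lambda$ and $y_t\vartheta_t^2\le1$, which close the induction. Since $h_t^{1/2}\le\sqrt d\,f_t/(c_1\Lambda)$, a large $\Lambda$ also gives $C_1y_t\vartheta_th_t^{1/2}\le c_0f_t/2$. Hence

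$$f_t\le(1-c_0/2)^{t-1}C_2\Lambda+C(\sqrt\delta+\Lambda J^{-1/2}).$$

Set $M'=C_2\Lambda$, which does not depend on $J$ or $\epsilon$. Taking $J$ and $t$ large and $\delta$ small makes $h_t\le\epsilon$. Each of the finitely many steps has conditional probability bounded below independently of the dimensions. ∎

### A.4 Proofs of Theorems 1 and 5

**Subcritical case.** Fix $M$ and $\eta$. Take $M'$ from Lemma 5, enlarged if necessary. Apply Lemma 4 with $M'$ and $\eta'=\min(\eta/2,\eta_0)$. Choose $\epsilon\le\eta'$ so that its constant satisfies $C\epsilon\le1/4$. In Lemma 5, take $T_1$ to be a multiple of $T_0$. For fixed $L$, define

$$\mathcal E_t=\{\xi_t\in\mathcal K_M,\ \max_kq_{k,t}\ge\eta,\ h_{t+T_1+iT_0}\le\eta'\text{ for }0\le i\le L\}.$$

For small $\delta$, the two lemmas give

$$P(\mathcal E_0)\ge(c/2)\,P(\xi_0\in\mathcal K_M,\ \max_kq_{k,0}\ge\eta).$$

Since $q_{k,t}\le h_t$, the events $\mathcal E_{jT_1}$ with $0\le j\le LT_0/T_1$ are disjoint. By stationarity, $P(\mathcal E_0)\le T_1/(LT_0)$. Let $\delta\to0$, then $L\to\infty$, then $M\to\infty$. We obtain $q_{k,t}=o_p(1)$ for all $k$.

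For $d=2$ this says $h_t=o_p(1)$. For $d\ge3$, Lemma 1 shows that $\|N_j\|$ and $\langle H,N_j\rangle$ are $o_p(1)$ for bounded $H$ determined by $\xi_0$. Induction in (A.2) gives $p_{k,t}-\bar p_{k,t}=o_p(1)$ on $\{\xi_0\in\mathcal K_M\}$ for fixed $t$. Since $\bar p_{k,t}\le C\delta+d\epsilon_t$, stationarity again gives $h_t=o_p(1)$.

Now use Lemma 4 with $L=\lceil\delta^{-1/2}\rceil$. On $\{\xi_0\in\mathcal K_M\}$ we have $\tau>L$ with probability tending to one. Stationarity yields $h_t+|y_t-y^*|=O_p(\delta)$.

Finally, Lemmas 2 and 3 give $|p_{k,t}-p_k^\infty|\le\epsilon_th_0+O_L(h_0^{5/4})$ on $\mathcal K_M$. The law of the left side does not depend on $t$, so it is $o_p(\delta)$. In the same way,

$$s_{k,t}-s_k^*=o_p(1),\qquad u_{k,t}-u_k^*=o_p(1).\tag{A.5}$$

This proves Theorem 5. For $d=2$, we have $p_k^\infty\asymp\delta$ because $p_k^*\asymp\|\Omega_k\|^2$ and $g_k\asymp1$. The claims about $X_t$ follow from (4) and $\|X_t\|_{sp}^4\le\|X_tX_t'\|^2=O_p(\delta)$. This proves Theorem 1(i).

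**Condensed case.** Let $d=2$, and let $l$ be the mode with the larger $p_{l,t}$. Given $\xi_t$, the variable $\zeta_t=\langle P_{l,t},G_{l,t}G_{l,t}'\rangle/p_{l,t}$ is a convex combination of $\chi_1^2$ variables. So $E\zeta_t^{-1/4}\le C$ by Jensen's inequality. By Cauchy–Schwarz and $\|GG'\|=\|G'G\|$, for $k=1,2$,

$$\|G_{k,t}G_{k,t}'\|^2\ge h_t\zeta_t^2/2,\qquad p_{k,t+1}\ge c\,h_t\zeta_t^2/s_{k,t+1}^2.\tag{A.6}$$

Also $\|G\|_{sp}^2/\|G\|^2\ge\|GG'\|^2/\|G\|^4$. It thus suffices to show that $h_t$ is nonvanishing. If $\liminf\delta>0$, this follows from $h_t\ge\delta/\max_ks_{k,t}^2$.

Suppose the model is supercritical, and put $\ell_t=-\log h_t$. This variable is bounded for each fixed model. By (3) and (A.6), $E(\ell_{t+1}-\ell_t)_+^2\le C$.

Given $M$, choose $T_0\ge2$ with $c_Me^{\nu T_0}\ge2e^{\nu T_0/2}$. Put $\Delta=\max(\ell_{T_0}-\ell_0,-\nu T_0/2)$, so that $E\Delta^2\le CT_0^2$ with $C$ free of $M$. By Lemmas 2 and 3(b), the event $\mathcal B=\{h_0\le\epsilon,\ \Delta>-\nu T_0/2\}$ satisfies

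$$P(\mathcal B)\le C/M+C_M\epsilon^{1/4}.$$

Let $\varphi$ be a function whose derivative is zero below $\log(1/\epsilon)$, one above $2\log(1/\epsilon)$, and linear in between. Stationarity, monotonicity and Taylor's formula give

$$0=E\{\varphi(\ell_{T_0})-\varphi(\ell_0)\}\le-\frac{\nu T_0}2E\varphi'(\ell_0)+CT_0P(\mathcal B)^{1/2}+\frac{CT_0^2}{\log(1/\epsilon)}.$$

Since $P(h_0\le\epsilon^2)\le E\varphi'(\ell_0)$, we obtain, uniformly over the models,

$$P(h_0\le\epsilon^2)\le C(1/M+C_M\epsilon^{1/4})^{1/2}+CT_0/\log(1/\epsilon).$$

Letting $\epsilon\to0$ and then $M\to\infty$ proves Theorem 1(ii). ∎

### A.5 Proof of Theorem 2

Condition on the current state, and mark next-period values by $+$. Write $P,Q$ for the two normalized matrices, $p,q$ for their squared norms, $G=G_1$, and $\rho=\alpha+\beta$. Thus $\lambda=\rho^2+\alpha^2$. Define

$$F=y^2h=\|S_1\|^2+\|S_2\|^2,\qquad \psi=\operatorname{tr}P^4+\operatorname{tr}Q^4+(p-q)^2\le2h^2,$$

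and put $W=F^+/F$ and $\varsigma=\delta/F\le1$. We use the Lyapunov function $V=F^{-2}(1+C_4\psi/h)$, with $C_4$ chosen below. All constants are uniform on $\mathcal C$.

**Step 1: drift of $F^{-2}$.** Let $h\le1$. All terms in (2) are positive semidefinite, so $W\ge W_0+\varsigma$, where

$$hW_0=\beta^2h+2\alpha\beta\{\langle P,GG'\rangle+\langle Q,G'G\rangle\}+2\alpha^2\|GG'\|^2.$$

In particular $W_0\ge\beta^2$. By Lemma 1, $\mu:=EW_0=\lambda+2\alpha^2pq/h$, and the two inner products have variance at most $2h\psi$.

To bound the variance of the last term, let $a_i,b_j$ be the eigenvalues of $P,Q$. In their eigenbases,

$$\frac{\partial\|GG'\|^2}{\partial z_{ij}}=4a_ib_j\sum_{k,l}a_kb_l\,z_{il}z_{kl}z_{kj}.$$

By Wick's formula, the sum equals $(a_i+b_j+a_ib_j)z_{ij}$ plus an orthogonal third-chaos term of variance at most $6pq$. The Poincaré inequality gives $\operatorname{Var}\|GG'\|^2\le C(h\psi+h^4)$. Hence $\operatorname{Var}W_0\le C(\psi/h+h^2)$.

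We now use three elementary bounds:

- $EW^{-2}\le EW_0^{-2}-2\varsigma E(W_0+1)^{-3}\le EW_0^{-2}-c\varsigma$;
- $EW_0^{-2}\le\mu^{-2}+3\beta^{-8}\operatorname{Var}W_0$, by Taylor's formula;
- $\mu^{-2}\le1-2\alpha^2pq/h$, because $\lambda\ge1$ and $2\alpha^2pq/h\le1/2$.

Since $4pq\ge h^2-\psi$, they yield

$$EW^{-2}\le1-\alpha^2h/2+C_3\psi/h+Ch^2-c\varsigma.\tag{A.7}$$

**Step 2: contraction of $\psi$.** Put $\Upsilon=W^{-2}\psi^+/(h^+h)$. Since $y^+\ge\beta y$, we have $h^+\le Wh/\beta^2$, and so $\Upsilon\le2\beta^{-4}$.

Consider any sequence of models and states with $h\to0$ and $\varsigma\to0$. In Frobenius norm, $S_1^+/y=\rho P+\alpha N_1+o(h^{1/2})$. By Lemma 1,

$$\|S_1^+/y\|^2=\rho^2p+\alpha^2q+o_p(h),\qquad E\|PN_1\|^2\le2h^{5/2}.$$

The second bound shows that every mixed product of four factors $P$ and $N_1$ has trace $o_p(h^2)$. Therefore

$$\operatorname{tr}(S_1^+/y)^4=(\rho^4-\alpha^4)\operatorname{tr}P^4+\alpha^4\operatorname{tr}(GG')^4+o_p(h^2).$$

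The same statements hold for the columns. So $W=\lambda+o_p(1)$, and $\psi^+(y^+/y)^4=\Psi+o_p(h^2)$, where

$$\Psi=(\rho^4-\alpha^4)(\operatorname{tr}P^4+\operatorname{tr}Q^4)+2\alpha^4\operatorname{tr}(GG')^4+(\rho^2-\alpha^2)^2(p-q)^2\ge0.$$

Expand $E\operatorname{tr}(GG')^4$ by Wick's formula. Each pairing partitions the four row indices and the four column indices into classes. A class of size $j$ contributes $\operatorname{tr}P^j$ or $\operatorname{tr}Q^j$. There are at most five classes, since they are the vertices of a connected graph with four edges.

Exactly one pairing has four row classes, and it contributes $\operatorname{tr}Q^4$. Symmetrically, one contributes $\operatorname{tr}P^4$. In every other pairing, one side has at most three classes and the other at most two, so the contribution is at most $h\cdot h^{3/2}$. Hence

$$E\Psi\le(\rho^4+\alpha^4)\psi+O(h^{5/2}).$$

Also $y^+/y\ge\rho+o_p(1)$. Since $h^+=Wh(y/y^+)^2$, we get $\Upsilon\le\lambda^{-3}\rho^{-2}\Psi/h^2+o_p(1)$. As $\Upsilon$ is bounded and $\Psi\ge0$,

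$$E\Upsilon\le\theta\,\psi/h^2+o(1),\qquad \theta=\sup_{\mathcal C}\frac{\rho^4+\alpha^4}{\rho^4+\alpha^2\rho^2}<1.\tag{A.8}$$

**Step 3: conclusion.** Take $C_4=C_3/(1-\theta)$. By (A.7),

$$\frac{F^2(EV^+-V)}{h}\le-\frac{\alpha^2}2+(C_3-C_4)\frac\psi{h^2}+C_4E\Upsilon+Ch-\frac{c\varsigma}h.$$

Consider a sequence with $h\to0$. If $\varsigma\to0$, the right side is at most $-\alpha^2/2+o(1)$ by (A.8). If $\varsigma$ stays away from zero, the right side tends to $-\infty$. Hence there is $\epsilon_0>0$ such that $EV^+-V\le-chF^{-2}$ whenever $h\le\epsilon_0$.

If $h>\epsilon_0$, then $F\ge w^2\epsilon_0$ and $F^+\ge\beta^2F$, so $EV^+\le C$ and $hF^{-2}\le C$. Thus $EV^+-V\le C-chF^{-2}$ at every state.

For each fixed model, $V$ is bounded because $F\ge\delta$. Integrating under a stationary law gives $E(hF^{-2})\le C$, which is the stated bound. Since $y_t=O_p(1)$, $h_t$ is nonvanishing, and (A.6) gives the rest. ∎

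### A.6 Proofs of Theorems 3 and 4

**Theorem 3(i).** Consider the rows. We first show that

$$m\langle H,S_0\rangle=O_p(1)\quad\text{uniformly over deterministic }H\succeq0\text{ with }\operatorname{tr}H=1.\tag{A.9}$$

Put $H_\ell=(\mathcal L^\dagger)^\ell H$, so that $\operatorname{tr}H_\ell\le Cr^\ell$. Let $x_\ell=\langle H_\ell,S_{-\ell}\rangle$. By (2),

$$x_\ell=\langle H_\ell,\Omega\rangle+\kappa_\ell x_{\ell+1},$$

where $\kappa_\ell\ge0$ has conditional mean at most $\mu_\ell=\max(1,u_{-\ell-1}/u^*)$ given the states up to time $-\ell-1$. Thus $\pi_\ell=\prod_{i<\ell}(\kappa_i/\mu_i)$ has mean at most one.

By (3) and (A.5), $E\log\mu_0\to0$. The maximal ergodic inequality then shows that, with probability tending to one, $\prod_{i<\ell}\mu_i\le r^{-\ell/2}$ for all $\ell$. On this event,

$$x_0\le\frac Cm\sum_{\ell<L}r^{\ell/2}\pi_\ell+Cr^{L/2}s_{-L}\pi_L.$$

For a fixed model, the last term tends to zero in probability as $L\to\infty$. Markov's inequality now proves (A.9).

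Next take $H=aa'$ and iterate (2):

$$\langle H,S_0-S^*\rangle=\langle H_L,S_{-L}-S^*\rangle+\sum_{\ell<L}\big\langle A'H_\ell A,\ \{yN+(u-u^*)S\}_{-\ell-1}\big\rangle.$$

By (A.9) and $\|S^*\|_{sp}\le C/m$, the first term is $O_p(r^L/m)$ uniformly in $L$. For $\tilde H\succeq0$, Lemma 1(b) gives $\operatorname{Var}\langle\tilde H,N\rangle\le2q\langle\tilde H,P\rangle^2$. With (A.5) and (A.9), each term in the sum is therefore $o_p(1/m)$.

Since $a'S^*a\ge c_0/m$, we get $a'P_{1,t}a/a'P_1^*a\to1$ in probability. The columns are treated in the same way, so $v_t/v^*\to1$. The variables $a'X_tb/\sqrt{v_t}$ are exactly i.i.d. $N(0,1)$, which gives the limit law.

**Theorem 3(ii).** Condition on $\xi_t$ and $(i,j)$. Put $a=A_1'e_i$, $b=A_2'e_j$ and $\hat a=a/\|a\|$. Let $f$ be a leading unit eigenvector of $P_{2,t}$. Since $P_{1,t}\succeq c_0I/(ms_{1,t})$, we may write

$$X_t=Y+\tau\kappa m^{-1/2}\hat af',\qquad \kappa^2=c_0y_t\sigma_1(P_{2,t})/s_{1,t},$$

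with $\tau\sim N(0,1)$ independent of $Y$. Here $\kappa$ is nonvanishing and $O_p(1)$. Replace $\tau$ by an independent copy $\tilde\tau$, and mark the resulting quantities by tildes.

Since $\|X_t-\tilde X_t\|=O_p(m^{-1/2})$, each of $y_{t+1},s_{1,t+1},s_{2,t+1}$ changes by a factor $1+o_p(1)$. So does $(S_{2,t+1})_{jj}$. Indeed, it equals $\|X_tb\|^2$ plus a fixed nonnegative term, $\|X_tb\|^2/(b'P_{2,t}b)$ is nonvanishing, and $\|(X_t-\tilde X_t)b\|^2=O_p(b'P_{2,t}b/m)$.

On the other hand,

$$m(S_{1,t+1}-\tilde S_{1,t+1})_{ii}=\|a\|^2\kappa(\tau-\tilde\tau)\{\kappa(\tau+\tilde\tau)+2\sqrt m\,\hat a'Yf\}.$$

This is nonvanishing, because $\tau-\tilde\tau$ and $\tau+\tilde\tau$ are independent normal variables, independent of $Y$. Also $m(\tilde S_{1,t+1})_{ii}=O_p(1)$, since its average over $i$ is $\tilde s_{1,t+1}$. Hence $v_{t+1}/\tilde v_{t+1}-1$ is nonvanishing.

Given $Y$, $\xi_t$ and $(i,j)$, the variables $v_{t+1}$ and $\tilde v_{t+1}$ are i.i.d. For small $\epsilon$, Jensen's inequality gives

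$$P(|v_{t+1}/v_t-1|\le\epsilon)^2\le P(|v_{t+1}/\tilde v_{t+1}-1|\le3\epsilon),$$

which completes the proof. ∎

**Theorem 4.** The matrices $P_{k,t}$ are known functions of the data. Under the true parameter,

$$\hat y_t:=\frac{\operatorname{tr}(P_{1,t}^{-1}X_tP_{2,t}^{-1}X_t')}{mn}=\frac{y_t\|Z_t\|^2}{mn}.$$

(i) Let $\tilde y_t$ be the trace computed from the data with $\phi$. Under $\mathbb P_{\phi_0}$, Theorem 1(i) and the equality of the two values of $y^*$ give $e_t:=y_t/\tilde y_t-1=O_p(\delta)$. Here $\delta\asymp(mn)^{-1/2}$. Therefore

$$\log\frac{d\mathbb P_{\phi_0}}{d\mathbb P_\phi}=\frac12\sum_{t=0}^T\Big[mn\{e_t-\log(1+e_t)\}+(\|Z_t\|^2-mn)e_t\Big]=O_p(1),$$

which implies contiguity.

(ii) By (A.6), $p_{1,t}$ and $p_{2,t}$ are nonvanishing under $\mathbb P_\phi$ for $t\le3$. Given the past, $\|X_t\|^2$ is $y_t\sigma_1(P_{1,t})\sigma_1(P_{2,t})\chi_1^2$ plus an independent term. So its distance from any function of the past is nonvanishing. In particular, $y_1-y_0$ is nonvanishing.

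The three equations $y_{t+1}=w+\alpha\|X_t\|^2+\beta y_t$, $t=0,1,2$, are linear in $\phi$. Their determinant is $\pm(y_1-y_0)\|X_2\|^2$ plus a function of $\xi_0,X_0,X_1$, and is therefore nonvanishing. The coefficient matrix thus has an $O_p(1)$ inverse. Let $\hat\phi$ solve these equations with $\hat y_t$ in place of $y_t$. The claim follows from $\hat y_t-y_t=O_p((mn)^{-1/2})$. ∎

### A.7 Proof of Proposition 1

(i) If $A'A=aI$ and $B'B=bI$, then $\bar s_{t+1}=\operatorname{tr}\Omega+a\bar y_t+b\bar s_t$. This converges uniformly and geometrically to some $s^*$. With $u^*=y^*/s^*$, we have $\mathcal L(I)=\mathcal L^\dagger(I)=(1-\operatorname{tr}\Omega/s^*)I$.

(ii) Put $\rho_i=u^*a_i^2+b_i^2$. Then $\mathcal L^\ell(I)=(\mathcal L^\dagger)^\ell(I)=\operatorname{diag}(\rho_i^\ell)$, which gives Assumption 3.1(i). Expanding $\Gamma$ gives

$$\gamma_{k,\ell}=\sum_{i,j}(u^*a_ia_j)^2P_{ii}^*P_{jj}^*(u^*a_ia_j+b_ib_j)^{2\ell},$$

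and hence the formula for $g_k$.

For Assumption 3.1(ii), we use the monotonicity argument of the EM algorithm (Dempster, Laird and Rubin, 1977). Let $x_t$, $x^*$ and $\omega$ be the diagonals of $\bar S_t$, $S^*$ and $\Omega$. Define

$$\Phi(x)=\sum_ia_i^{-2}\{\omega_i\log x_i-(1-b_i^2)x_i\}+y^*\log\sum_ix_i.$$

This function is concave, its gradient vanishes at $x^*$, and its partial derivatives are bounded on $\{x\ge\omega\}$. So $\Delta_t=\Phi(x^*)-\Phi(x_t)$ satisfies $0\le\Delta_t\le C\|x_t-x^*\|_1$.

Let $z_i=x_{t+1,i}/x_{t,i}$ and $e_t=\|x_{t+1}-x_t\|_1$. Constants may now depend on $M$, and $|\bar y_t-y^*|\le C\theta^t$. Jensen's inequality gives $\log(\bar s_{t+1}/\bar s_t)\ge\sum_i(x_{t,i}/\bar s_t)\log z_i$. Since $\omega_i+\bar u_ta_i^2x_{t,i}=x_{t,i}(z_i-b_i^2)$,

$$\Delta_t-\Delta_{t+1}\ge\sum_ia_i^{-2}x_{t,i}\{(z_i-b_i^2)\log z_i-(1-b_i^2)(z_i-1)\}-C\theta^t.$$

The expression in braces is at least $z_i\log z_i-z_i+1\ge(\sqrt{z_i}-1)^2$. By Cauchy–Schwarz,

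$$\Delta_t-\Delta_{t+1}\ge ce_t^2-C\theta^t.\tag{A.10}$$

The recursion also gives

$$(1-\rho_i)(x_{t,i}-x_i^*)=(\bar u_t-u^*)a_i^2x_{t,i}-(x_{t+1,i}-x_{t,i}),$$

$$u^*(\bar s_t-s^*)=\bar y_t-y^*-(\bar u_t-u^*)\bar s_t.$$

Divide the first identity by $1-\rho_i$, sum over $i$, and compare with the second. The coefficients of $\bar u_t-u^*$ have opposite signs, so

$$|\bar u_t-u^*|+\|x_t-x^*\|_1\le C(e_t+\theta^t).\tag{A.11}$$

By (A.10), $\sum_te_t^2\le C$. For each $L$, some $t_0\in[L,2L]$ therefore has $e_{t_0}\le CL^{-1/2}$, and then $\Delta_{t_0}\le CL^{-1/2}$ by (A.11). Summing (A.10) from $t_0$ gives $\sum_{t\ge2L}e_t^2\le CL^{-1/2}$. By (A.11), $\bar u_t\to u^*$ uniformly. ∎
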